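\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{\LARGE\bf Locally optimal piecewise constant controls for long run functionals: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise constant Markov control is locally optimal if no change of the action on a single cell increases the long run reward, average ($\alpha=0$) or risk sensitive ($\alpha\neq0$). We ask whether such controls become optimal as the cells shrink. We consider uniformly ergodic Borel models with kernels continuous in variation with respect to the action, uniformly equivalent invariant measures and uniformly bounded solutions of the Poisson equations. The answer is positive for all such models with ergodicity coefficient at most $\Delta$ and span of the reward at most $s$ if and only if $\Delta<1/2$ and $\Delta e^{|\alpha|s}\le 1/2$. In the sufficient condition $\Delta$ can be replaced by the mass of the singular part of the kernel. When $\Delta e^{|\alpha|s}>1/2$ the answer is negative already for rotations with restarts, two actions and suitable uniform grids. For all values of the parameters, an almost everywhere limit of locally optimal controls is optimal. Moreover, improvement on nested finite partitions which accepts only gains exceeding $\epsilon$ times the measure of the cell converges to a control whose loss tends to $0$ with $\epsilon$.
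\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space with a fixed metric, $U$ a compact metric space of actions and ${\cal U}$ the set of Markov controls, that is, of Borel maps $u:E\to U$. We are given a Borel transition kernel $P^a(x,dy)$ and a bounded Borel reward $c(x,a)$, continuous in $a$. Write $P^u(x,\cdot)=P^{u(x)}(x,\cdot)$ and $c^u(x)=c(x,u(x))$. For a fixed risk factor $\alpha\neq0$ we maximize
\begin{equation}\label{fun}
\lambda(u)=\lim_{k\to\infty}\frac1{\alpha k}\ln E^u_x\Big\{e^{\alpha\sum_{i=0}^{k-1}c^u(X_i)}\Big\}.
\end{equation}
For $\alpha=0$, $\lambda(u)$ is the average reward per unit time. Put $\lambda^*=\sup_{u\in{\cal U}}\lambda(u)$, $\|f\|_{sp}=\sup f-\inf f$ and $L=|\alpha|\,\|c\|_{sp}$. We use four assumptions.

\begin{itemize}
\item[(UE)] $\Delta:=\sup_{x,x',a,a',B}\big(P^a(x,B)-P^{a'}(x',B)\big)<1$.
\end{itemize}
Then $P^u$ has a unique invariant probability $\pi^u$, and $|(P^u)^k(x,B)-\pi^u(B)|\le\Delta^k$ (see Chapter V of \cite{Doob}).
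\begin{itemize}
\item[(TV)] For each $x$ the map $a\mapsto P^a(x,\cdot)$ is continuous in the variation norm.
\item[(EQ)] There is a probability $\nu$ such that for all controls $u_n$ and Borel sets $B_n$ we have $\pi^{u_n}(B_n)\to0$ if and only if $\nu(B_n)\to0$.
\item[(BS)] If $\alpha\ne0$, then for each $u$ there are a constant $\lambda(u)$ and a Borel function $w^u$ with $e^{\alpha w^u}=e^{\alpha(c^u-\lambda(u))}P^ue^{\alpha w^u}$, and $\sup_u\|w^u\|_{sp}<\infty$.
\end{itemize}
By iteration, the constant in (BS) is the limit (\ref{fun}) for every $x$. For $\alpha=0$, (UE) gives a solution of $w^u=c^u-\lambda(u)+P^uw^u$ with $\|w^u\|_{sp}\le\|c\|_{sp}/(1-\Delta)$. For finite $E$, (EQ) says that all controls have the same recurrent class.

Stettner \cite{St} proved that $\lambda(u_n)\to\lambda(u)$ when $u_n\to u$ pointwise. He assumed (UE), convergence of the kernels in variation and, for $\alpha\neq0$, the condition
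\begin{itemize}
\item[(ME)] $(P^u)^m(x,\cdot)\le K_1(P^u)^m(x',\cdot)$ for some $m$, $K_1$ and all $u,x,x'$.
\end{itemize}
His motivation is a practical procedure: one evaluates piecewise constant controls by simulation, improves them and refines the discretization. He suggests that a limit of this procedure is an optimal control. Continuity identifies the value of a limit. It does not tell us whether a limit exists, or whether the search can stop far from the optimum on arbitrarily fine partitions. We study these questions for the simplest improvement step, a change of the action on one cell.

By a partition we mean a finite or countable partition of $E$ into Borel cells. A sequence of partitions ${\cal P}_n$ is \emph{shrinking} if for each $r>0$ the $\nu$-measure of the union of the cells of ${\cal P}_n$ of diameter greater than $r$ tends to $0$. Let $u^{C,a}$ be the control equal to $a$ on $C$ and to $u$ elsewhere. For $u$ constant on the cells of ${\cal P}$ define the defect
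\[
\delta({\cal P},u)=\sum_{C\in{\cal P}}\ \sup_{a\in U}\big(\lambda(u^{C,a})-\lambda(u)\big).
\]
All terms are nonnegative. We call $u$ \emph{locally optimal} on ${\cal P}$ if $\delta({\cal P},u)=0$. A small positive defect allows for errors in the evaluation of $\lambda$. In what follows ${\cal P}_n$ is shrinking, $u_n$ is constant on the cells of ${\cal P}_n$, and $\delta_n=\delta({\cal P}_n,u_n)$.

\head{Problem 1.} Does $\delta_n\to0$ imply $\lambda(u_n)\to\lambda^*$?

\head{Problem 2.} If $\delta_n\to0$ and $u_n\to u$ $\nu$-almost everywhere, is $u$ optimal?

\head{Problem 3.} Can the improvement be organized so that the controls converge to a nearly optimal one?

\medskip
Under the four assumptions, Problem 1 has a sharp threshold. The answer is positive when $\Delta<1/2$ and $\Delta e^L\le1/2$, and for all other bounds on $\Delta$ and $\|c\|_{sp}$ there is a counterexample (Theorem 2). In the positive direction only the part of the kernel singular to $\nu$ counts (Theorem 1). No regularity in the state variable is needed there. Conversely, smoothness does not help above the threshold: our main example consists of rotations of circles with a locally constant reward, and a constant control is optimal in it. Problems 2 and 3 have positive answers under the four assumptions without any threshold (Theorems 3 and 4).

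Near optimality of controls obtained by solving or learning a finite approximating model is well studied, see \cite{SYL} and \cite{KY}. These results do not concern local search. Local search in restricted classes of policies was analysed for risk neutral discounted problems in \cite{SG}, \cite{BR} and \cite{Ru}. The closest result is due to Russo \cite{Ru}. In a finite model whose initial law charges every cell, a stationary point among randomized piecewise constant policies loses at most twice the largest oscillation of a state-action value function in a cell, the maximum being taken over all such policies. This oscillation need not vanish as the cells shrink, even below our threshold (Remark 2). Example 1 of \cite{BR} shows a bad local optimum for one cell made of two states, which disappears when the cell is split. Here the model is fixed and the cells shrink.

The constant $1/2$ also appears in the work of Delattre and Fournier \cite{DF}. They prove convergence of a class of Monte Carlo algorithms for finite models without aggregation when the discount factor $\beta$ is less than $1/2$, and show that this class can fail for $\beta>1/2$. The ratio $\beta/(1-\beta)$ in their Lemma 9 has the same origin as the ratio in (\ref{key}) below. Our additional difficulties are that cells have exceptional parts of small measure, that each trial change produces its own invariant measure, and that the controls need not have a convergent subsequence.

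We first record how the assumptions can be checked. Part (a) of the following lemma is known (see \cite{DS}, \cite{PS} and Corollary 1 of \cite{St}), and we include the short argument.

\head{Lemma 1.} {\it Assume (UE).

(a) (BS) holds under (ME). It also holds if $\Delta e^L<1$, and then $\|\alpha w^u\|_{sp}\le\ln K_0$ with $K_0=e^L(1-\Delta)/(1-\Delta e^L)$.

(b) (EQ) holds if $U$ is finite, $P^a(x,\cdot)\ge\kappa\nu$ for some $\kappa>0$ and all $x,a$, and $\nu P^a\ll\nu$ for each $a$.}

\head{Proof.} (a) Let $\Psi g=\alpha c^u+\ln P^ue^g$ and $g_k=\Psi^k0$. If $\Delta e^L<1$ and $\|g\|_{sp}\le\ln K_0$, then $\exp\|\Psi g\|_{sp}\le e^L(1+\Delta(K_0-1))=K_0$. Hence $\|g_k\|_{sp}\le\ln K_0$ for all $k$. Under (ME) the same holds with $K_0=K_1e^{mL}$.

Differentiating $\Psi$ along the segment from $g_{k-1}$ to $g_k$ we get $g_{k+1}-g_k=\hat P(g_k-g_{k-1})$ for a Markov kernel $\hat P\ge K_0^{-1}P^u$. Such a kernel contracts the span by the factor $1-(1-\Delta)/K_0$. Thus $g_k$ converges uniformly modulo constants, and we take the limit as $\alpha w^u$.

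(b) We have $\kappa\nu(B)\le\pi^u(B)\le\Delta^k+\nu(\sum_aP^a)^k(B)$. The last measure is finite, absolutely continuous with respect to $\nu$ and independent of $u$. \hfill$\square$

\head{Remark 1.} {\it Some condition like (EQ) is needed even when the cells are points. Let $E=U=\{0,1\}$. Let the next state be $0$, except that action $1$ at state $0$ leads to state $1$ with probability $\Delta>0$. If $c(x,a)=xa$, then $u\equiv0$ is locally optimal and not optimal.}

\section{Change of a control on one cell}

In Sections 2, 3 and 5 we assume (UE), (TV), (EQ) and (BS). The letter $K$ denotes positive constants which depend only on the model and on $\alpha$.

To treat all $\alpha$ together let $\phi(t)=(e^{\alpha t}-1)/\alpha$, with $\phi(t)=t$ for $\alpha=0$. This function is increasing and $\phi(0)=0$. For $\lambda\in[\inf c,\sup c]$ and bounded Borel $z$ put
\[
q_\lambda(x,a)=e^{\alpha(c(x,a)-\lambda)}\in[e^{-L},e^L],\qquad
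T^a_\lambda z(x)=\phi(c(x,a)-\lambda)+q_\lambda(x,a)P^az(x).
\]
Let $z^u=\phi(w^u)$ and $h^u=1+\alpha z^u$, where the additive constant in $w^u$ is chosen so that $\nu(z^u)=0$. Then
\[
T^u_{\lambda(u)}z^u=z^u,\qquad |z^u|\le K,\qquad K^{-1}\le h^u\le K,\qquad \nu(h^u)=1.
\]

The kernel $Q^u(x,dy)=q_{\lambda(u)}(x,u(x))P^u(x,dy)$ satisfies $Q^uh^u=h^u$. The Markov kernel $\tilde P^u(x,dy)=Q^u(x,dy)h^u(y)/h^u(x)$ lies between $K^{-1}P^u$ and $KP^u$. Therefore its ergodicity coefficient is at most some $\rho<1$ independent of $u$. Let $\tilde\pi^u$ be its invariant probability and $\ell^u(dx)=\tilde\pi^u(dx)/h^u(x)$. Then $\ell^uQ^u=\ell^u$, $K^{-1}\le\ell^u(E)\le K$ and
\begin{equation}\label{geo}
|(Q^u)^kf-\ell^u(f)h^u|\le K\rho^k\sup|f|.
\end{equation}
For $\alpha=0$ we have $\ell^u=\pi^u$.

For every $v\in{\cal U}$
\begin{equation}\label{cmp}
\ell^v(T^v_\lambda z-z)=\phi(\lambda(v)-\lambda)\,\ell^v(1+\alpha z).
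\end{equation}
For $\alpha=0$ this follows from the invariance of $\pi^v$. For $\alpha\ne0$ it follows from $1+\alpha T^v_\lambda z=e^{\alpha(\lambda(v)-\lambda)}Q^v(1+\alpha z)$. Define the advantage
\[
A^u(x,a)=T^a_{\lambda(u)}z^u(x)-z^u(x).
\]
It is bounded by $K$, continuous in $a$, and vanishes for $a=u(x)$. From (\ref{cmp}) we obtain
\begin{equation}\label{pd}
\phi(\lambda(v)-\lambda(u))\,\ell^v(h^u)=\int_E A^u(x,v(x))\,\ell^v(dx).
\end{equation}
This is a version of the classical performance difference formula (see \cite{KL}). For $v=u^{C,a}$ the integral is taken over $C$ only.

We write $o(1)$ for a term whose absolute value is at most $f_n(x)$, where $f_n$ are uniformly bounded Borel functions, independent of the action, with $\nu(f_n)\to0$. Let $Mf(x)=\max_aP^af(x)$.

\head{Lemma 2.} {\it (a) If $f_n=o(1)$, then $M|f_n|=o(1)$.

(b) For any controls $v_n$ we have $\ell^{v_n}(B_n)\to0$ if and only if $\nu(B_n)\to0$. In particular $\ell^v\ll\nu$, and $\sup_v\ell^v(|f_n|)\to0$ when $f_n=o(1)$.}

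\head{Proof.} (a) By (TV) and measurable selection, $M|f_n|=P^{v_n}|f_n|$ for some $v_n\in{\cal U}$. By (EQ), $\pi^{v_n}(M|f_n|)=\pi^{v_n}(|f_n|)\to0$. Using (EQ) again we get $\nu\{M|f_n|>\eta\}\to0$ for each $\eta>0$.

(b) By invariance, $\tilde\pi^v(B)\ge K^{-k}\tilde\pi^v(P^v)^k(B)\ge K^{-k}(\pi^v(B)-\Delta^k)$ for every $k$. In the same way $\pi^v(B)\ge K^{-k}(\tilde\pi^v(B)-\rho^k)$. Now use (EQ) and the bounds for $h^v$. \hfill$\square$

\medskip
In (\ref{pd}) each cell comes with a different measure $\ell^v$. The next lemma allows us to sum over the cells.

\head{Lemma 3.} {\it If $u=v$ outside a Borel set $C$, then $K^{-1}\ell^u(C)\le\ell^v(C)\le K\ell^u(C)$. Moreover, if $\nu(B_n)\to0$, then there are $G_n=o(1)$, independent of such $u$, $v$ and $C$, with}
\[
\ell^v(C\cap B_n)\le\int_CG_n\,d\ell^u.
\]

\head{Proof.} Let $r=e^{\alpha(\lambda(u)-\lambda(v))}$. For $x\notin C$ we have $Q^v(x,\cdot)=rQ^u(x,\cdot)$. Hence for bounded $g$
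\begin{equation}\label{id}
\ell^u(g-Q^vg)=(1-r)\ell^u(g)+\int_C(rQ^ug-Q^vg)\,d\ell^u.
\end{equation}
Taking $g=h^v$ we get $|1-r|\le K\ell^u(C)$.

For $0\le f\le1$ let $g=\sum_{k\ge0}\big((Q^v)^kf-\ell^v(f)h^v\big)$. By (\ref{geo}), $|g|\le K$ and $g-Q^vg=f-\ell^v(f)h^v$. Then (\ref{id}) gives
\begin{equation}\label{est}
\ell^v(f)\le K\Big(\ell^u(f)+\ell^u(C)\,\ell^u(|g|)+\int_CM|g|\,d\ell^u\Big).
\end{equation}
With $f=1_C$ we obtain $\ell^v(C)\le K\ell^u(C)$, and the lower bound follows by symmetry. With $f=1_{C\cap B_n}$ we have
\[
|g|\le g_n:=\sum_{k\ge0}\min\Big\{K\rho^k,\ e^{kL}M^k1_{B_n}+K\sup_{v'}\ell^{v'}(B_n)\Big\}.
\]
By Lemma 2 each term is $o(1)$, and so is the sum. Therefore $G_n=K\big(1_{B_n}+\sup_{v'}\ell^{v'}(g_n)+Mg_n\big)$ is $o(1)$, and (\ref{est}) gives the claim. \hfill$\square$

\head{Proposition 1.} {\it Let $\Gamma(x,a)$ be bounded, Borel and continuous in $a$, with $\min_a\Gamma(x,a)=0$. Put $\Gamma_n(x)=\Gamma(x,u_n(x))$. Suppose that for some $b\ge0$
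\begin{equation}\label{hyp}
A^{u_n}(x,a)\ge\Gamma_n(x)-\Gamma(x,a)-b-o(1).
\end{equation}
Then for each $\eta>0$}
\[
\limsup_{n\to\infty}\ell^{u_n}\{\Gamma_n>b+\eta\}\le\frac K\eta\limsup_{n\to\infty}\delta_n.
\]

\head{Proof.} There are Borel sets $B_n$ with $\nu(B_n)\to0$ such that
\begin{equation}\label{lus}
\max_a|\Gamma(x,a)-\Gamma(y,a)|\le\eta/8\quad\mbox{whenever $x,y\notin B_n$ lie in one cell of ${\cal P}_n$.}
\end{equation}
Indeed, by Lusin's theorem the map $x\mapsto\Gamma(x,\cdot)\in C(U)$ is uniformly continuous on a compact set $D_j$ with $\nu(D_j)>1-1/j$. Let $r_j$ be a distance corresponding to the tolerance $\eta/8$. Take for $B_n$ the union of $E\setminus D_j$ and of the cells of diameter greater than $r_j$, where $j=j(n)\to\infty$ slowly enough. We enlarge $B_n$ so that the term $o(1)$ in (\ref{hyp}) is at most $\eta/4$ outside $B_n$.

Let ${\cal C}_n$ consist of the cells $C$ which contain a point $x_C\notin B_n$ with $\Gamma_n(x_C)>b+\eta$. Choose $a_C$ with $\Gamma(x_C,a_C)=0$ and let $v_C=u_n^{C,a_C}$. Since $u_n$ is constant on $C$, (\ref{hyp}) and (\ref{lus}) give $A^{u_n}(\cdot,a_C)\ge\eta/2$ on $C\setminus B_n$. By (\ref{pd})
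\[
\frac\eta2\,\ell^{v_C}(C)-(K+\eta)\,\ell^{v_C}(C\cap B_n)\le K\big(\lambda(v_C)-\lambda(u_n)\big)^+.
\]
Summing over ${\cal C}_n$ and using Lemma 3 we obtain
\[
\eta\sum_{C\in{\cal C}_n}\ell^{u_n}(C)\le K\delta_n+K(1+\eta)\,\ell^{u_n}(G_n).
\]
The set $\{\Gamma_n>b+\eta\}$ is covered by $B_n$ and the cells of ${\cal C}_n$. Since $\ell^{u_n}(B_n)$ and $\ell^{u_n}(G_n)$ tend to $0$ by Lemma 2, the claim follows. \hfill$\square$

\section{Locally optimal controls below the threshold}

Let $P^a(x,\cdot)=R^a(x,\cdot)+S^a(x,\cdot)$ be the Lebesgue decomposition, with $R^a(x,\cdot)\ll\nu$ and $S^a(x,\cdot)\perp\nu$. Both parts are Borel kernels. They satisfy (TV), because taking either part of a signed measure does not increase its total variation. Put
\[
\sigma=\sup_{x,a}S^a(x,E).
\]
We have $\sigma\le\Delta$. Indeed, if $\nu(B)=0$, then $\pi^u(B)=0$. Hence $P^u(x',B)=0$ for some $x'$, and $P^a(x,B)\le\Delta$ for all $x,a$.

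\head{Theorem 1.} {\it Assume (UE), (TV), (EQ), (BS) and
\begin{equation}\label{thr}
\sigma<\tfrac12,\qquad \sigma e^{|\alpha|\,\|c\|_{sp}}\le\tfrac12.
\end{equation}
If ${\cal P}_n$ is shrinking and $\delta({\cal P}_n,u_n)\to0$, then $\lambda(u_n)\to\lambda^*$.}

\head{Proof.} Write $\lambda_n=\lambda(u_n)$ and $z_n=z^{u_n}$. Every subsequence has a further subsequence along which $\lambda_n\to\lambda$ and $z_n\to\bar z$ in the weak$^*$ topology of $L^\infty(\nu)$. We work along it and show that $\lambda=\lambda^*$. Let $q=q_\lambda$, $q_n(x)=q(x,u_n(x))$ and $\beta=\sigma e^L$.

\smallskip
{\it Step 1: the problem stopped at the first absolutely continuous transition.} For fixed $x$ the densities of $R^a(x,\cdot)$, $a\in U$, form a compact subset of $L^1(\nu)$. Hence $\max_a|R^a(z_n-\bar z)(x)|\to0$ for every $x$. Since $\beta<1$, the contraction principle gives a bounded Borel solution of
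\[
z(x)=\max_aF(x,a),\qquad F(x,a)=\phi(c(x,a)-\lambda)+q(x,a)\big(R^a\bar z(x)+S^az(x)\big).
\]
Let $\Gamma(x,a)=z(x)-F(x,a)$ and $d_n=z-z_n$. Then
\begin{equation}\label{adv}
A^{u_n}(x,a)=d_n(x)-\Gamma(x,a)-q(x,a)S^ad_n(x)+o(1).
\end{equation}
For $a=u_n(x)$ the left hand side vanishes, so that
\begin{equation}\label{dn}
d_n=\Gamma_n+q_nS^{u_n}d_n+o(1).
\end{equation}

{\it Step 2: estimates in measure.} For a uniformly bounded sequence $f_n$ let
\[
[f_n]=\inf\{t\ge0:\ \nu\{f_n>t\}\to0\}.
\]
This is the least $t\ge0$ with $f_n\le t+o(1)$. By Lemma 2(a), $S^af_n\le\sigma[f_n]+o(1)$. Put $\gamma=[\Gamma_n]$ and $\beta'=\sigma[q_n]\le\beta$. From (\ref{dn}) we get $[-d_n]\le\beta[-d_n]$ and $[d_n]\le\gamma+\beta'[d_n]$. Thus
\begin{equation}\label{dd}
[-d_n]=0,\qquad [d_n]\le\frac{\gamma}{1-\beta'}.
\end{equation}
Substituting (\ref{dn}) into (\ref{adv}) and using (\ref{dd}), we see that (\ref{hyp}) holds with $b=\beta\gamma/(1-\beta')$. Proposition 1 and Lemma 2(b) now give
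\begin{equation}\label{key}
\gamma\le\frac{\beta}{1-\beta'}\,\gamma.
\end{equation}

{\it Step 3: $\beta'<1/2$.} Otherwise (\ref{thr}) implies $[q_n]=e^L>1$. Then $\sup q=e^L$, which means that $\alpha\lambda=\inf(\alpha c)$, and so $q\ge1$. By (\ref{cmp}) applied to the zero function,
\[
\ell^{u_n}(q_n-1)=\big(e^{\alpha(\lambda_n-\lambda)}-1\big)\ell^{u_n}(E)\to0.
\]
Lemma 2(b) then gives $[q_n]=1$, a contradiction.

\smallskip
{\it Step 4: optimality.} We have $\beta+\beta'<1$, so $\gamma=0$ by (\ref{key}), and $d_n=o(1)$ by (\ref{dd}). Consequently $z=\bar z$ and $1+\alpha z\ge K^{-1}$ $\nu$-almost everywhere. Hence $R^a\bar z=R^az$, and $T^a_\lambda z=F(\cdot,a)\le z$ everywhere. For any $v\in{\cal U}$ we have $\ell^v\ll\nu$, and (\ref{cmp}) gives $\lambda(v)\le\lambda$. Since $\lambda=\lim\lambda_n\le\lambda^*$, we conclude that $\lambda=\lambda^*$. \hfill$\square$

\head{Corollary 1.} {\it Problem 1 has a positive answer in each of the following cases.

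(a) (UE), (TV) and (EQ) hold, $\Delta<1/2$ and $\Delta e^{|\alpha|\,\|c\|_{sp}}\le1/2$.

(b) (TV) holds, the measures $P^a(x,\cdot)$ have densities with respect to a probability $\nu$ which lie between two positive constants, and $\alpha$ is arbitrary.}

\head{Proof.} In case (a) use Lemma 1(a) and $\sigma\le\Delta$. In case (b) we have (UE), (EQ), (ME) with $m=1$, and $\sigma=0$. \hfill$\square$

\section{Sharpness of the threshold}

Both examples of this section have $U=\{0,1\}$ and
\begin{equation}\label{rest}
P^a(\xi,B)=\Delta\,1_B(f_a(\xi))+(1-\Delta)\nu(B),
\end{equation}
with continuous maps $f_0,f_1$. They satisfy (UE) and (TV), and (EQ) will hold by Lemma 1(b). A $v$-path is a finite sequence $\xi_0,\dots,\xi_j$, $j\ge0$, with $\xi_{i+1}=f_{v(\xi_i)}(\xi_i)$.

In both examples a particle moves in steps and pays for each reversal of its direction, so that it is optimal never to reverse. We make it reverse on certain cells. Each of these cells has a rarely visited part, the trap, in which the particle keeps reversing until the next restart. It also has a frequently visited part, where one reversal prevents the particle from entering a trap. The cell cannot distinguish the two parts, and the second one decides.

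\head{Proposition 2.} {\it Let $0<\Delta<1$, $s>0$, $\alpha\in\mathbb R$ and $\Delta e^{|\alpha|s}>1/2$. There is a model (\ref{rest}) satisfying the four assumptions, with $\|c\|_{sp}\le s$, which has the following properties. The space $E$ consists of four circles and a point, the maps $f_a$ are rotations between the circles, $c$ is locally constant, and $u\equiv1$ is optimal. There are $\eta_0>0$ and a set of integers $N$ of positive density such that the partition of each circle into $N$ equal arcs has a locally optimal control $u_N$ with $\lambda(u_N)\le\lambda^*-\eta_0$. Every change of $u_N$ on one arc strictly decreases $\lambda$.}

\head{Proof.} {\it The model.} Fix an irrational $\theta$. The states are a point $\partial$, the running states $(x,\pm)$ and the starting states $\langle x,\pm\rangle$, where $x\in\mathbb R/\mathbb Z$. Put $f_a(\partial)=\partial$ and
\begin{equation}\label{maps}
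\begin{aligned}
f_1(x,\pm)&=(x\pm\theta,\pm),&\qquad f_0(x,\pm)&=(x\pm\theta,\mp),\\
f_1\langle x,\pm\rangle&=(x\mp\theta,\pm),& f_0\langle x,\pm\rangle&=(x,\pm).
\end{aligned}
\end{equation}
At a running state we call action $0$ a turn and action $1$ a forward step. The reward is $0$ at $\partial$, $r-g$ for a turn, and $r$ in all other cases. The measure $\nu$ has density $p$ on each starting circle and density $\kappa p$ on each running circle. Its remaining mass is at $\partial$.

We choose the constants in the following order. Take $r$ with $|r|<s$, $\alpha r\ge0$ and $1/2<\Delta e^{\alpha r}<1$. Fix $1/2<\beta_-<\Delta e^{\alpha r}<\beta_+<1$. Take an integer $k\ge4$ so large that $\zeta=\beta_+^k/(1-\beta_+)$ satisfies
\begin{equation}\label{kk}
\zeta\le\frac12,\qquad\beta_+(1+\zeta)<1,\qquad\chi:=\frac{\beta_-}{1-\beta_-}-1-\zeta>0.
\end{equation}
Take $0<\kappa\le1/4$ with $19\kappa(1-\beta_+)^{-3}<\chi/8$. Finally take $g>0$ and then $p>0$ so small that $\|c\|_{sp}\le s$, $\Delta e^L<1$ and
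\begin{equation}\label{disc}
\beta_-\le\Delta q_{\lambda(v)}(\xi,a)\le\beta_+\qquad\mbox{for all }v\in{\cal U},\ \xi\ne\partial,\ a\in U.
\end{equation}
For $\alpha=0$ condition (\ref{disc}) is automatic. For $\alpha\neq0$, Lemma 1(a) gives (BS) with bounds for $h^v$ independent of $p$. Since $\nu(h^v)=1$, we have $h^v(\partial)\to1$ uniformly in $v$ as $p\to0$. The equation $h^v(\partial)=e^{-\alpha\lambda(v)}(\Delta h^v(\partial)+1-\Delta)$ then shows that $\lambda(v)\to0$ uniformly. Hence (\ref{disc}) can be achieved.

\smallskip
{\it Values and measures.} Fix any control $u$. Write $\lambda=\lambda(u)$, $\beta_1=\Delta e^{\alpha(r-\lambda)}$ and $\beta_0=\Delta e^{\alpha(r-g-\lambda)}$. On the circles define $d$ as the bounded solution of
\[
d(\xi)=D(\xi,u(\xi)),\qquad
D(\xi,a)=\begin{cases}1+\beta_0\,d(f_a(\xi))&\mbox{for a turn,}\\ \beta_1\,d(f_a(\xi))&\mbox{otherwise.}\end{cases}
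\]
Thus $d$ is the discounted number of turns, and $0\le d\le1/(1-\beta_+)$. Put $d(\partial)=0$.

The function $Z(t)=\phi(t)/(1-\Delta e^{\alpha t})$ is smooth with positive derivative for $|t|\le\|c\|_{sp}$. Let
\[
g'=Z(r-\lambda)-\phi(r-g-\lambda)-\beta_0Z(r-\lambda)
=\frac{1-\Delta}{1-\beta_1}\big(\phi(r-\lambda)-\phi(r-g-\lambda)\big).
\]
Then $g'\ge(1-\Delta)e^{-L}g$. As $\nu(z^u)=0$, we have $T^a_\lambda z^u=\phi(c-\lambda)+\Delta q_\lambda\,z^u\circ f_a$. It follows that $z^u(\partial)=Z(-\lambda)$ and that on the circles
\begin{equation}\label{AD}
z^u=Z(r-\lambda)-g'd,\qquad A^u(\xi,a)=g'\big(d(\xi)-D(\xi,a)\big).
\end{equation}
The equality $\nu(z^u)=0$ now reads
\[
\nu(\partial)Z(-\lambda)+(1-\nu(\partial))Z(r-\lambda)=g'\nu(d).
\]
The left hand side is a strictly decreasing Lipschitz function of $\lambda$, and $d=0$ for $u\equiv1$. Hence $u\equiv1$ is optimal, and for every $u$
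\begin{equation}\label{loss}
\lambda^*-\lambda(u)\ge K^{-1}\nu(d).
\end{equation}

We next describe $\ell^v$. By (\ref{rest}), the equation $\ell^v=\ell^vQ^v$ says that $\ell^v$ is a positive multiple of $\nu$ plus the image of $\Delta q_{\lambda(v)}\ell^v$ under $\xi\mapsto f_{v(\xi)}(\xi)$. We iterate this, using (\ref{disc}) and the fact that rotations preserve length. On the circles the density of $\ell^v$ is then a positive constant times the function $\varrho^v$, where $\varrho^v(\xi)$ is the total weight of the $v$-paths ending at $\xi$. The weight of a path is the product of the factors (\ref{disc}) along it, multiplied by $\kappa$ if the path begins at a running state. In particular $\varrho^v=1$ at starting states.

\smallskip
{\it The control.} Let $N$ be a multiple of $k$ such that
\begin{equation}\label{NN}
\tau:=N\theta\bmod k\ \in\ [\tfrac12-\kappa,\tfrac12],\qquad \operatorname{dist}(\theta,\mathbb Z)>1/N.
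\end{equation}
By Weyl's equidistribution theorem such $N$ form a set of positive density. The cells are $\{\partial\}$ and the arcs $[i/N,(i+1)/N)$. We disregard the countable set of states whose orbits meet an endpoint of an arc.

Define the phase $y\in\mathbb R/k\mathbb Z$ of a state by $y=Nx$ for the sign $+$ and $y=2-Nx$ for the sign $-$. Each arc corresponds to a phase interval $(j,j+1)$. At running states $f_1$ and $f_0$ change the phase to $y+\tau$ and $2-\tau-y$, respectively. At starting states they change it to $y-\tau$ and $y$. Let $u=u_N$ be equal to $0$ at running states with $y\in(0,1)$ and at starting states with $y\in(1,2)$, and equal to $1$ elsewhere. Since $d\ge1$ at turns, $\nu(d)\ge2\kappa p/k$. Thus (\ref{loss}) gives a bound $\eta_0>0$ independent of $N$.

Split the interval $(0,1)$ into
\[
I_1=(0,1-2\tau),\qquad I_2=(1-2\tau,1-\tau),\qquad I_3=(1-\tau,1).
\]
The running states with phase in $I_3$ form the trap. If $\xi$ is in the trap, then so is $\xi'=f_0(\xi)$, and $f_0(\xi')=\xi$. The state $\xi'$ is the only predecessor of $\xi$ under $u$. Indeed, the other candidates are a forward step from $I_2$, action $0$ at a starting state in $I_3$, and action $1$ at a starting state in $(1,1+\tau)$, and $u$ uses none of them.

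A turn from $I_1\cup I_2$ leads to a phase in $(1,2)$. From a phase $y\in(1,k)$ the particle makes $n(y)=\lceil(k-y)/\tau\rceil$ forward steps and arrives in $(0,\tau)\subset(0,1-\tau)$. For $y<2$ we have $n(y)\ge k$. Therefore at running states $d$ depends only on the phase, and
\begin{equation}\label{dval}
\begin{gathered}
d=\frac1{1-\beta_0}\ \mbox{ on }I_3,\qquad 1\le d\le1+\zeta\ \mbox{ on }I_1\cup I_2,\\
\beta_1^{n(y)}\le d(y)\le(1+\zeta)\beta_1^{n(y)}<1\ \mbox{ on }(1,k).
\end{gathered}
\end{equation}

{\it Local optimality.} Let $C$ be an arc, $a$ the action not used on it, and $v=u^{C,a}$. By (\ref{pd}) and (\ref{AD}) we have to show that $\int_C(d-D(\cdot,a))\varrho^v\,dy<0$. There are three cases.

(i) $C$ is a running arc with $u=1$. Then $d<1\le D(\cdot,0)$ on $C$.

(ii) $C$ is a starting arc with phases $(j,j+1)$. Let $m_j=\int_{j-\tau}^jd(y)\,dy$, where $d$ is taken at running states and $j$ is read modulo $k$. Then
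\[
\int_C\big(D(\cdot,0)-D(\cdot,1)\big)\varrho^v\,dy=\beta_1(m_{j+1}-m_j).
\]
Since $n(y)\ge n(y+1)+1$, (\ref{kk}) and (\ref{dval}) give $m_2<m_3<\dots<m_k<\tau<m_1$. The integral is thus negative for $j=1$, where $u=0$, and positive for the other $j$, where $u=1$. This is the required sign.

(iii) $C$ is a running arc with $u=0$. Here $d-D(\cdot,1)=d(y)-\beta_1d(y+\tau)$. This is at most $1/(1-\beta_+)$ on $C$, and at most $-\chi$ on $I_2$, because $I_2+\tau=I_3$. We estimate $\varrho^v$ on the three parts of $C$.

Each point of $I_2$ is reached in one step from a starting state with phase in $I_3$. Hence $\varrho^v\ge\beta_->1/2$ on $I_2$, and this interval has length $\tau\ge1/4$.

Let $\xi\in C$ have phase in $I_3$. The transitions used by $v$ and not by $u$ end in $f_1(C)$. This arc lies on the same circle as $C$ and is disjoint from $C$ by (\ref{NN}), so it contains neither $\xi$ nor $\xi'$. The only $v$-paths ending at $\xi$ are therefore $(\xi)$ and $(\xi',\xi)$. Thus $\varrho^v\le2\kappa$ on $I_3$, which has length at most $1/2$.

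On a $v$-path ending in $C$, any two turns are separated by at least $k$ forward steps. After a turn outside the trap we have already seen this. A turn in the trap must lead into $C$, since otherwise the path never leaves a pair of states outside $C$. The next step then leads to a phase in $(1,2)$, and the same conclusion holds. The maps $f_0$ and $f_1$ are bijections of the set of running states, so the running part of a path is determined by its endpoint and its sequence of actions. The sum of $\beta_+^{\rm length}$ over the sequences with separated turns is at most
\[
(1-\beta_+)^{-1}+(1-\beta_+)^{-2}\sum_{i\ge0}\zeta^i\le3(1-\beta_+)^{-2}.
\]
Each running part can be preceded by at most two starting states, or by none. Hence $\varrho^v\le9(1-\beta_+)^{-2}$ on $I_1$, which has length at most $2\kappa$.

Adding the three contributions we obtain
\[
\int_C\big(d-D(\cdot,1)\big)\varrho^v\,dy\le-\frac\chi8+\frac{19\kappa}{(1-\beta_+)^3}<0.
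\]
At $\partial$ the two actions coincide, so $u_N$ is locally optimal. \hfill$\square$

\head{Remark 2.} {\it The constants in the proof do not depend on $\theta$. By equidistribution every $N$ satisfying (\ref{NN}) has a proper multiple which satisfies it too, so the grids can be taken nested. The same model with $\alpha=0$ and $\Delta<1/2$ is covered by Theorem 1. For the control $u_N$ the function $d$ still varies by at least $(\Delta-\Delta^k)/(1-\Delta)$ inside each arc where the particle turns. Thus bounds in terms of the oscillation of value functions in a cell, such as that of \cite{Ru}, do not yield Theorem 1.}

\medskip
It remains to consider $\alpha=0$ and $\Delta=1/2$. Here one turn costs exactly as much as falling into the trap at the next step. We break the tie by letting the cost of a turn grow with time.

\head{Proposition 3.} {\it Let $\alpha=0$, $\Delta=1/2$ and $s>0$. There are a model (\ref{rest}) satisfying the four assumptions with $\|c\|_{sp}\le s$, a shrinking sequence of countable partitions, and locally optimal controls $u_n$ such that $\lambda^*-\lambda(u_n)$ is a positive constant. There is also a shrinking sequence of finite partitions on which these controls are piecewise constant and their defects tend to $0$.}

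\head{Proof.} We use running and starting states and the maps (\ref{maps}), now with $x\in\mathbb Z$ and $\theta=1$. We add two coordinates. The clock $j\ge1$ increases by one at each step from a running state and is unchanged at a step from a starting state. The sequence $(b_1,b_2,\dots)\in\mathbb Z^{\mathbb N}$, with the product metric, is not changed by $f_0$ and $f_1$. A turn at clock $j$ has reward $-g_j$, where $g_j=sj/(j+1)$. All other rewards are $0$, so $\lambda^*=0$.

Under $\nu$ the sign, the variables $x,b_1,b_2,\dots$ and the pair (type of the state, $j$) are independent. The sign is uniform, and $x$ and each $b_i$ have weights proportional to $2^{-|\cdot|}$. Up to a common factor, (starting, $j$) has weight $j^{-2}$ and (running, $j$) has weight $\kappa4^{-j}$. We take $\kappa>0$ so small that
\begin{equation}\label{kap}
32\,\kappa\,2^{-j}j^2(j+1)(j+2)<1\qquad\mbox{for all }j\ge1.
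\end{equation}

For fixed $n$ let $y=\pm(b_n+\frac12-x)$, according to the sign of the state. At running states $f_1$ and $f_0$ change $y$ to $y-1$ and $1-y$. At starting states they change it to $y+1$ and $y$. Let $u_n$ turn exactly when $y\in\{\frac12,\frac32\}$, and at starting states let $u_n=1$ exactly when $y>0$. The cells of ${\cal P}_n$ are obtained by fixing the type, the sign, $x$, $j$, $b_1,\dots,b_{n-1}$ and the value of $u_n$. These partitions are shrinking. The value $\lambda(u_n)$ is negative, and by symmetry it does not depend on $n$.

Let $d$ be the total cost along the $u_n$-path, discounted by $1/2$. Then $z^{u_n}+d$ is constant and $A^{u_n}(\xi,a)=d(\xi)+c(\xi,a)-\frac12d(f_a(\xi))$. At running states
\[
d=0\ \mbox{ for }y<0,\qquad d=\sum_{i\ge0}2^{-i}g_{j+i}\ \mbox{ for }y=\tfrac12,\qquad d=2^{-i}g_{j+i}\ \mbox{ for }y=\tfrac32+i,\ i\ge0.
\]
As $s/2\le g_j<s$, the function $d$ decreases in $y>0$, and $d<g_j$ for $y>\frac32$. Hence $A^{u_n}\le0$ at all starting states and at all running states where $u_n=1$.

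It remains to check a cell $C$ on which $u_n$ turns. On $C$
\[
A^{u_n}(\cdot,1)\le g_j-g_{j+1}=-\frac s{(j+1)(j+2)}\ \mbox{ for }y=\tfrac32,\qquad A^{u_n}(\cdot,1)\le2s\ \mbox{ for }y=\tfrac12.
\]
Let $v=u_n^{C,1}$. The measure $2\pi^v$ is the sum over $i\ge0$ of $2^{-i}$ times the image of $\nu$ after $i$ steps of a $v$-path. Because of the clock no path visits $C$ twice, so the $v$-paths ending in $C$ are exactly the $u_n$-paths ending there.

Let $W\kappa4^{-j}$ be the $\nu$-measure of the part of $C$ with $y=\frac12$. The part with $y=\frac32$ is reached in one step from starting states with neighbouring values of $x$ and $b_n$. Its $2\pi^v$-measure is therefore at least $Wj^{-2}/8$. The part with $y=\frac12$ is reached only through running states with $y=\frac12$, which alternate between two neighbouring positions. Its $2\pi^v$-measure is at most $2W\kappa\sum_{i=1}^j4^{-i}2^{i-j}\le2W\kappa2^{-j}$. By (\ref{kap}) and (\ref{pd}) we get $\lambda(v)<\lambda(u_n)$. Thus $u_n$ is locally optimal.

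For the last claim keep finitely many cells of total $\nu$-measure at least $1-1/n$, and merge the others into two cells according to the value of $u_n$. By (\ref{pd}) and (EQ) the contribution of these two cells to the defect tends to $0$. \hfill$\square$

\medskip
We can now give the answer to Problem 1.

\head{Theorem 2.} {\it Let $0<\Delta<1$, $s>0$ and $\alpha\in\mathbb R$. Consider the models satisfying (UE) with a constant at most $\Delta$, (TV), (EQ), (BS) and $\|c\|_{sp}\le s$. The implication $\delta_n\to0\Rightarrow\lambda(u_n)\to\lambda^*$ holds for all these models and all shrinking partitions if and only if
\[
\Delta<\tfrac12\qquad\mbox{and}\qquad\Delta e^{|\alpha|s}\le\tfrac12.
\]
The equivalence remains true if only finite partitions are allowed. It also remains true if, for finite or countable partitions, $\delta_n\to0$ is replaced by $\delta_n=0$.}

\head{Proof.} Sufficiency is Corollary 1(a). If the condition fails, then either $\Delta e^{|\alpha|s}>1/2$, or $\alpha=0$ and $\Delta=1/2$. These cases are covered by Propositions 2 and 3. \hfill$\square$

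\section{Convergent controls without the threshold condition}

The controls in Section 4 oscillate more and more rapidly. We show that this is the only obstacle, which solves Problem 2. The convergence of values in the next theorem is a variant of the stability results of \cite{St}. What is added is the estimate of the loss.

\head{Theorem 3.} {\it Assume (UE), (TV), (EQ) and (BS). There is a function $\omega$, depending only on the model and on $\alpha$, with $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, such that the following holds. If ${\cal P}_n$ is shrinking, $\limsup_n\delta_n\le\epsilon$ for some $\epsilon>0$, and $u_n\to u$ $\nu$-almost everywhere, then
\[
\lim_{n\to\infty}\lambda(u_n)=\lambda(u)\ge\lambda^*-\omega(\epsilon).
\]
In particular $u$ is optimal when $\delta_n\to0$.}

\head{Proof.} By continuity in the action, $A^u(x,u_n(x))=o(1)$. Hence $\lambda(u_n)\to\lambda(u)$ by (\ref{pd}) and Lemma 2(b). For $e_n=z^u-z^{u_n}$ we have
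\[
e_n-Q^{u_n}e_n=z^u-T^{u_n}_{\lambda(u_n)}z^u=o(1).
\]
By Lemma 2(a), $e_n=(Q^{u_n})^ke_n+o(1)$ for each fixed $k$. Letting $k\to\infty$ and using (\ref{geo}) we get $e_n=\ell^{u_n}(e_n)h^{u_n}+o(1)$. Integration with respect to $\nu$ shows that $\ell^{u_n}(e_n)\to0$. Thus $e_n=o(1)$ and $A^{u_n}=A^u+o(1)$.

Let $H(x)=\max_aA^u(x,a)$ and $\Gamma=H-A^u$. Then $\Gamma_n=H+o(1)$, and (\ref{hyp}) holds with $b=0$. Proposition 1 with $\eta=\sqrt\epsilon$ gives $\ell^{u_n}\{H>2\sqrt\epsilon\}\le K\sqrt\epsilon$ for large $n$. Define
\[
\psi(t)=\sup\{\ell^v(B):\ v,v'\in{\cal U},\ B\mbox{ Borel},\ \ell^{v'}(B)\le t\}.
\]
By Lemma 2(b), $\psi(t)\to0$ as $t\downarrow0$. For every $v\in{\cal U}$, (\ref{pd}) now gives
\[
\lambda(v)-\lambda(u)\le K\ell^v(H)\le K\big(\sqrt\epsilon+\psi(K\sqrt\epsilon)\big)=:\omega(\epsilon),
\]
which completes the proof. \hfill$\square$

\medskip
Convergence of the controls can be enforced by refusing small gains. Let ${\cal P}_n$ be a shrinking sequence of finite partitions, each refining the previous one. Fix $\epsilon>0$ and start from a constant control. At level $n$, as long as the current control $u$ admits $C\in{\cal P}_n$ and $a\in U$ with
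\begin{equation}\label{rule}
\lambda(u^{C,a})>\lambda(u)+\epsilon\,\nu(C),
\end{equation}
replace $u$ by any such $u^{C,a}$. When there is none, call the current control $u_n$ and continue from it at level $n+1$. The following theorem solves Problem 3.

\head{Theorem 4.} {\it Under (UE), (TV), (EQ) and (BS), each level of this procedure ends after finitely many changes. The controls $u_n$ converge $\nu$-almost everywhere to a control $u$, and $\lambda(u_n)\uparrow\lambda(u)\ge\lambda^*-\omega(\epsilon)$.}

\head{Proof.} By (\ref{pd}), a change on a $\nu$-null cell does not alter $\lambda$, so it is never made. By (\ref{rule}), the sum of $\nu(C)$ over all changes at all levels is at most $\|c\|_{sp}/\epsilon$. Since each partition is finite, each level ends. By the Borel--Cantelli lemma, the action at almost every point is changed only finitely many times. Finally $\delta_n\le\sum_C\epsilon\nu(C)=\epsilon$, and Theorem 3 applies. \hfill$\square$

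\section{CONCLUSIONS}

Stability of long run functionals does not by itself make local improvement of piecewise constant controls reliable. Under our four assumptions, locally optimal controls on fine partitions are nearly optimal if the singular part of the kernel satisfies (\ref{thr}). This condition cannot be weakened for any risk factor. When it fails, a search started anew on a fine grid may stop at a fixed distance from the optimum. Passing the control from each partition to the next and requiring the gain (\ref{rule}) gives a nearly optimal limit for all parameters. Our examples do not show that the bad controls on successive partitions arise from one another by improvement. Whether the procedure of Theorem 4 with $\epsilon=0$ can stay away from the optimum when (\ref{thr}) fails remains open.

\end{document}
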